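\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ProjK}{\mathcal{P}_K}
\newcommand*\de{\mathop{}\!\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Optimal rates and asymptotic normality in\\ extremile scalar-on-function regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional extremile can depend smoothly on a functional covariate even when the conditional distribution does not. Existing theory for this model treats the conditional distribution as known. This paper removes that assumption. For arbitrary designs, we construct a local linear estimator with finite-sample bias and variance bounds, and prove that it is asymptotically normal. For Gaussian covariates with polynomially decaying eigenvalues, we then determine the exact pointwise minimax rate, both at smooth curves and at almost every sample path. The rate has up to four regimes and depends on the extremile level and on the tails of the response. Above an explicit threshold, the full second-order rate is attained with no basis truncation error. Below it, no estimator attains that rate.
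\end{abstract}

\section{Introduction}
\label{sec:intro}

In many regression problems the unusually large or small responses matter more than the average one. Extremiles, due to Daouia, Gijbels and Stupfler \cite{daouia2019}, describe such outcomes through expected maxima and minima of independent draws. They react to the size of tail observations as well as to their frequency. Their regression version was developed in \cite{daouia2022} for finite-dimensional covariates.

When the covariate is a curve, small neighbourhoods contain very few observations \cite{ferraty2006}. Local linear estimators of the conditional mean are analysed in \cite{berlinet2011, ferraty2022}. The lower bounds of \cite{mas2012, meister2016} show that logarithmic rates must be expected under finite smoothness, and the same holds for the conditional distribution function (CDF) \cite{chagny2014}. Polynomial rates are available for supersmooth regression functions \cite{jirak2025}.

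Battagliola and Bladt \cite{BB} brought these two subjects together. In their model the conditional extremile $\xi_\tau$ is twice differentiable, while the conditional CDF is H\"older continuous with an arbitrary exponent $b$. For a weighted local linear fit with bandwidth $h$, $k$ neighbours and $K$ basis functions, their Theorems 3.1--3.3 state an error of order
\begin{equation}
\label{eq:BB}
h\,\|\ProjK^\perp \xi'_{\tau,x}\| + h^2 + k^{-1/2}.
\end{equation}
The first term comes from truncating the basis. Their analysis uses the true conditional CDF at the target curve, which already determines the quantity to be estimated. They name the asymptotic distribution as an open problem, and we know of no minimax result for their model.

In this paper, we treat estimators computed from the data alone. For any design, we give a local linear estimator that satisfies a finite-sample version of \eqref{eq:BB} with one additional term, which measures the variation of the conditional CDF. We also obtain its normal limit and a consistent variance estimator. Our main result, Theorem~\ref{th:minimax}, then shows what can be achieved by any method. For Gaussian covariates with eigenvalues of order $j^{-\alpha}$, the minimax error is of exact order $(\log n)^{-\beta}$, with $\beta$ given in \eqref{eq:beta}. Here \eqref{eq:BB} is never of smaller order than $(\log n)^{1-\alpha}$. We attain this order, without the truncation term, whenever a single index $\gamma$ reaches an explicit threshold, and we prove that it is unattainable otherwise.

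Several of our tools come from earlier work. The pseudo-responses below are built on the influence function of an $L$-statistic \cite{serfling1980}. Corrections of this kind are used for conditional tail functionals in \cite{olma2021, kallus2023}, and for finite-dimensional parameters in \cite{chetverikov2022, escanciano2026}. Randomizing a rough nuisance to obtain a lower bound is a technique from variance estimation in fixed dimension \cite{wang2008, shen2020, aronow2026}. Hermite approximation of Lipschitz maps under Gaussian measures is studied in \cite{adcock2024}, and the term $(\log n)^{1-\alpha}$ in our lower bound follows the small ball argument of \cite{mas2012}.

Section~\ref{sec:prelim} recalls extremiles and local linear smoothing. Section~\ref{sec:main} contains the estimators and the theorems, Section~\ref{sec:examples} evaluates the optimal rate in examples, and Section~\ref{sec:conclusion} discusses what remains open. Assumptions and proofs are collected in the appendix.

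\section{Preliminaries}
\label{sec:prelim}

\subsection{Conditional extremiles}

Let $Y\in\R$ and $X\in E=L^2(\mathcal S)$, and write $F_u(y)=\Pr(Y\le y\mid X=u)$. For $\tau\in(1/2,1)$ put
\[
r=\frac{\log(1/2)}{\log\tau}>1,\qquad J_\tau(t)=rt^{r-1},\qquad \rho=\min(r,2).
\]
The conditional extremile of order $\tau$ is the mean of the distribution function $F_u^r$, that is,
\begin{equation}
\label{eq:T}
\xi_\tau(u)=T(F_u),\qquad T(F)=\int_\R\{1(y\ge0)-F(y)^r\}\de y .
\end{equation}
For continuous $F_u$ it equals $\E[YJ_\tau(F_u(Y))\mid X=u]$. The extremile of $Y$ of order $\tau<1/2$ is minus the extremile of $-Y$ of order $1-\tau$, so all results transfer to lower levels. The level $\tau=1/2$ is mean regression and is not considered.

\subsection{Local linear weights}
\label{sec:weights}

Let $(Y_i,X_i)_{i=1,\dots,n}$ be independent copies of $(Y,X)$, let $\bX=(X_1,\dots,X_n)$, and fix $x\in E$. Write $\pi_x(h)=\Pr(\|X-x\|\le h)$. Take a kernel $L\ge0$ supported on $[0,1]$, a bandwidth $h$, and orthonormal functions $\phi_1,\dots,\phi_K$. Let $\ProjK$ be the projection onto their span and $\ProjK^\perp=I-\ProjK$. We allow $h$, $K$ and the basis to depend on $\bX$, which covers nearest neighbour bandwidths and empirical principal components.

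Let $\boldsymbol\Phi$ have rows $(1,\langle\phi_1,X_i-x\rangle,\dots,\langle\phi_K,X_i-x\rangle)$ and let $\mathbf W=\operatorname{diag}(L(\|X_i-x\|/h))$. Whenever the inverse exists, the local linear weights of \cite{ferraty2022} are
\[
\bw^\top=(1,0,\dots,0)(\boldsymbol\Phi^\top\mathbf W\boldsymbol\Phi)^{-1}\boldsymbol\Phi^\top\mathbf W .
\]
Let $k$ be the number of curves with $\|X_i-x\|\le h$, and put $\Lambda=\sqrt k\,|\bw|$, where $|\cdot|$ is the Euclidean norm. Then
\begin{equation}
\label{eq:w}
\sum_iw_i=1,\qquad \ProjK\sum_iw_i(X_i-x)=0,\qquad 1\le\sum_i|w_i|\le\Lambda .
\end{equation}
The observable factor $\Lambda$ will take the place of assumptions on the design.

\section{Extremile regression with an unknown conditional distribution}
\label{sec:main}

We use conditions (A1)--(A5) of the appendix. The first three say that $\xi_\tau$ has a bounded Lipschitz gradient $\xi'_{\tau,u}$, that $u\mapsto F_u(y)$ is H\"older with exponent $b\in(0,1]$, and that the conditional tails of $Y$ are bounded by $q(y)=\min\{1,(M/|y|)^p\}$ for some $p\in(1,\infty]$. The level, the H\"older exponent and the tail exponent enter the rates through
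\begin{equation}
\label{eq:gamma}
\gamma=b\Big(\rho-\frac1p\Big)\in(0,2].
\end{equation}

\subsection{Setting and problem formulation}
\label{sec:setting}

The estimator $\hat\alpha_\tau$ analysed in \cite{BB} multiplies the kernel weights by $J_\tau(F_x(Y_i))$. Its bias is derived by identifying $\E[J_\tau(F_x(Y_i))Y_i\mid X_i]$ with $\xi_\tau(X_i)$. That identity requires $F_{X_i}$ in place of $F_x$, and the difference can be of first order.

To see this, let $X-x$ be symmetric with $\limsup_{h\downarrow0}\pi_x(h/2)/\pi_x(h)<1$, and let $L$ lie between two positive constants on $[0,1]$. Consider
\begin{equation}
\label{eq:example}
Y=\{1+\min(1,\|X-x\|)\}Z,
\end{equation}
where $Z$ is independent of $X$ and normal, with unit variance and zero extremile. Then $\xi_\tau\equiv0$. For $\sigma\in[1,2]$,
\[
\E[J_\tau(F_x(\sigma Z))\sigma Z]=\sigma\,\E\big[\{J_\tau(F_x(\sigma Z))-J_\tau(F_x(Z))\}Z\big]\ge c(\sigma-1),
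\]
because $J_\tau\circ F_x$ is increasing, with derivative bounded away from zero on $[-2,2]$. Fix a small $h$ and a basis with linearly independent local scores, and let $n\to\infty$. The cross moments of the intercept and the scores vanish by symmetry, so $\hat\alpha_\tau$ converges to a weighted mean of $Y$. By the display, this limit is at least $c'h$, whereas the bias in \eqref{eq:BB} would be $O(h^2)$.

We therefore leave the weights alone and transform the responses. For $G:\R\to[0,1]$ with $G-1(\cdot\ge0)$ integrable, not necessarily monotone, define
\[
\psi(Y,G)=T(G)-\int_\R J_\tau(G(y))\{1(Y\le y)-G(y)\}\de y .
\]
Fubini's theorem gives
\begin{equation}
\label{eq:D}
\E[\psi(Y,G)\mid X=u]=\xi_\tau(u)+D(F_u,G),\qquad
D(F,G)=\int_\R\{F^r-G^r-J_\tau(G)(F-G)\}\de y .
\end{equation}
An error in $G$ thus has no first-order effect. Let $\hat F$ be the empirical CDF of the $k$ responses with $\|X_i-x\|\le h$. Our local linear estimator is
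\[
\tilde\alpha_\tau=\sum_{i=1}^nw_i\,\psi(Y_i,\hat F).
\]
It needs neither a second bandwidth nor sample splitting.

\subsection{Asymptotic bias}

We measure the local variation of the conditional CDF by
\[
\Omega_h(y)=\sup_{\|u-x\|\le h}|F_u(y)-F_x(y)|,\qquad
\varpi(h)=\int_{\{\Omega_h>0\}}\Omega_h^2\,(F_x+\Omega_h)^{\rho-2}\de y,
\]
and introduce the conditionally centred variables
\[
\varepsilon_i=-\int_\R J_\tau(F_x(y))\{1(Y_i\le y)-F_{X_i}(y)\}\de y .
\]

\begin{theorem}[Expansion and bias of $\tilde\alpha_\tau$]
\label{th:bias}
Let (A1)--(A3) hold with $p>2$ on a ball around $x$ of radius larger than $h$. Then $\varpi(h)\le Ch^\gamma$ and
\[
\tilde\alpha_\tau-\xi_\tau(x)=\sum_iw_i\varepsilon_i+\Big\langle\ProjK^\perp\xi'_{\tau,x},\sum_iw_i(X_i-x)\Big\rangle+R,
\]
where $\E(R^2\mid\bX)^{1/2}\le C\Lambda\{h^2+\varpi(h)+k^{-\rho/2}\}$. In particular,
\[
|\E(\tilde\alpha_\tau\mid\bX)-\xi_\tau(x)|\le C\Lambda\big\{h\|\ProjK^\perp\xi'_{\tau,x}\|+h^2+\varpi(h)+k^{-\rho/2}\big\}.
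\]
The constant $C$ depends only on $\tau$, $M$ and $p$.
\end{theorem}

Consider a location-scale model with normal errors, Lipschitz location and positive Lipschitz scale. For small $h$ we have $\Omega_h(y)\le Che^{-2y^2/5}$ and $1/F_x(y)\le Ce^{3y^2/5}$, so $\varpi(h)=O(h^2)$ at every level. In particular, $\tilde\alpha_\tau$ has no first-order bias in \eqref{eq:example}.

\subsection{Asymptotic variance and normality}

For a CDF $G$ put
\[
V_\tau(G)=\iint J_\tau(G(y))J_\tau(G(y'))\{G(y\wedge y')-G(y)G(y')\}\de y\de y' .
\]

\begin{theorem}[Asymptotic distribution of $\tilde\alpha_\tau$]
\label{th:clt}
Under the conditions of Theorem~\ref{th:bias},
$\Var(\tilde\alpha_\tau\mid\bX)\le C\Lambda^2\{k^{-1}+\varpi(h)^2\}$.
Suppose also that $V_\tau(F_x)>0$ and that, in probability,
\[
\max_i|w_i|/|\bw|\to0,\qquad \sqrt k\,\big\{h\|\ProjK^\perp\xi'_{\tau,x}\|+h^2+\varpi(h)\big\}\to0 .
\]
Then $V_\tau(\hat F)\to V_\tau(F_x)$ in probability, and
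\[
\frac{\tilde\alpha_\tau-\xi_\tau(x)}{|\bw|\,V_\tau(\hat F)^{1/2}}\xrightarrow{d}\mathcal N(0,1).
\]
\end{theorem}

The condition on the weights can be inspected in the sample. As an example, let $X-x$ be symmetric, $L$ uniform, and $h$ and the basis deterministic. Let $\boldsymbol v$ be the projection of $\boldsymbol1\in\R^k$ onto the $K$ score columns, so that $\bw=(\boldsymbol1-\boldsymbol v)/(k-|\boldsymbol v|^2)$. Averaging over the signs of the $X_i-x$ gives $\E(|\boldsymbol v|^2\mid k)\le K$. Hence $K/k\to0$ already implies $\Lambda\to1$ and $\max_i|w_i|/|\bw|\to0$.

\subsection{Extremile estimator based on Gaussian windows}
\label{sec:windows}

The bound $h^\gamma$ is not the best possible. From now on $X\sim\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma$ are unknown and the eigenvalues satisfy $\lambda_j\asymp j^{-\alpha}$ with $\alpha>1$; this is (A4). Condition (A5) assigns to the target curve a regularity index $\theta\in[1-1/\alpha,1]$. By Lemma~\ref{lem:theta}, $\theta=1$ when $x-\mu$ lies in the Cameron--Martin space $\Sigma^{1/2}E$, and $\theta=1-1/\alpha$ for almost every realization $x$ of $X$.

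We make two changes to the estimator. The pilot CDF now varies inside each window, and the local linear fit is replaced by difference quotients between slightly displaced windows. For a small constant $c_*>0$ let $d=c_*\log n$ and
\begin{equation}
\label{eq:scales}
t=d^{-\alpha},\qquad \delta=d^{-(\alpha+1)/2},\qquad \eta=\delta^\gamma,\qquad \omega=\max(\delta,\eta).
\end{equation}
Let $\HH$ be the reproducing kernel Hilbert space of $\kk(u,v)=\exp\{-\|u-v\|^2/(4t)\}$. Choose three disjoint subsamples $I_1,I_2,I_3$ of size $n_1=\lfloor n/3\rfloor$.

A \emph{window} is a pair $(m,z)\in E^2$. Its tilt and its weight are
\[
\ell(u)=\exp\langle z,u-m\rangle,\qquad W(u)=\ell(u)\,\kk(u,m)^2 .
\]
Its \emph{pilot} comes from the ridge regression
\begin{equation}
\label{eq:ridge}
\hat g_y=\argmin_{g\in\HH}\ \frac1{n_1}\sum_{i\in I_2}\ell(X_i)\{\kk(X_i,m)1(Y_i\le y)-g(X_i)\}^2+n^{-1/4}\|g\|_\HH^2 .
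\end{equation}
Namely, $\hat G_u(y)$ is $\hat g_y(u)/\kk(u,m)$ truncated to $[0,q(y)]$ if $y<0$, and to $[1-q(y),1]$ if $y\ge0$.

We use a sequence of windows. Put
\[
\sigma_0=\max\{d^{-1/(2-2\theta)},d^{-\alpha}\},\qquad \sigma_l=2^{-l}\sigma_0,\qquad \epsilon_l=2^{-l(1-\theta)},
\]
with $\sigma_0=d^{-\alpha}$ if $\theta=1$. Let $N$ be the first $l\ge0$ with $\sigma_l\le\sigma_*$, where $\sigma_*=\max(\eta/\sqrt d,d^{-\alpha})$ if $\gamma\le1$ and $\sigma_*=d^{-\alpha}$ if $\gamma>1$. Define
\begin{equation}
\label{eq:z}
\begin{aligned}
z_0&=(\Sigma+\sigma_0^2)^{-1}(x-\mu),\\
z_l&=z_0+\epsilon_l\{(\Sigma+\sigma_l^2)^{-1}-(\Sigma+\sigma_{l-1}^2)^{-1}\}(x-\mu),\qquad 1\le l\le N,
\end{aligned}
\end{equation}
and $m_l=\mu+\Sigma z_l$. Replacing $\mu$ and $\Sigma$ by the empirical mean $\hat\mu$ and covariance $\hat\Sigma$ of $I_1$ gives windows $(\hat m_l,\hat z_l)$ with weights $W_l$.

Call $l\ge1$ \emph{fine} if $\sigma_{l-1}<\delta/\sqrt d$, and \emph{coarse} otherwise. For $l=0$ and for coarse $l$, let $\hat G_{l,u}$ be the pilot of window $l$. For fine $l$ we translate the pilot of window $0$, setting $\hat G_{l,u}=\hat G_{0,u-\hat m_l+\hat m_0}$, so that its error largely cancels in the difference quotient. Let
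\[
\hat A_l=\frac{\sum_{i\in I_3}W_l(X_i)\,\psi(Y_i,\hat G_{l,X_i})}{\sum_{i\in I_3}W_l(X_i)} .
\]
The estimator $\hat\xi_\tau(x)$ is
\begin{equation}
\label{eq:final}
\hat A_0+\sum_{l=1}^N\frac{\hat A_l-\hat A_0}{\epsilon_l},
\end{equation}
truncated to $[-M_0,M_0]$, where $M_0=r\int_\R q$ bounds $|\xi_\tau|$.

\subsection{Minimax rate}

Let $\mathcal M$ be the set of conditional laws satisfying (A1)--(A3) on $E$, for given $M\ge5$, $b\in(0,1]$ and $p\in(1,\infty]$. Responses with infinite variance are allowed. Define
\begin{equation}
\label{eq:beta}
\beta=\min\Big\{\alpha-1,\ \frac{\gamma(\alpha+1)}2-\frac12\big[(1-\theta)(\alpha+1)\min(\gamma,1)-\theta\big]_+\Big\}.
\end{equation}

\begin{theorem}[Minimax rate]
\label{th:minimax}
Assume (A4) and (A5), and let $c_*$ be small enough. There are $c,C>0$ such that, for all large $n$,
\[
c\,(\log n)^{-\beta}\le\inf_{\check\xi}\sup_{\mathcal M}\E|\check\xi-\xi_\tau(x)|\le\sup_{\mathcal M}\E|\hat\xi_\tau(x)-\xi_\tau(x)|\le C(\log n)^{-\beta}.
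\]
The infimum is over all estimators, including those that use $\mu$ and $\Sigma$. Moreover, every estimator satisfies $\sup_{\mathcal M}\Pr\{|\check\xi-\xi_\tau(x)|\ge c(\log n)^{-\beta}\}\ge1/3$.
\end{theorem}

Put $h_n=(\log n)^{-(\alpha-1)/2}$. The proof shows that, for small $c$, the ball of radius $ch_n$ around $x$ contains no observation with probability tending to one. Thus \eqref{eq:BB} is at best of order $h_n^2$. Also, $\beta>\gamma(\alpha-1)/2$ whenever $\gamma<2$, so $\hat\xi_\tau(x)$ then strictly improves on the order $h_n^\gamma$ that Theorem~\ref{th:bias} can guarantee.

\begin{corollary}[Threshold for the second-order rate]
\label{cor:threshold}
Under (A4), the rate $h_n^2$ is attainable uniformly over $\mathcal M$ if and only if $\gamma\ge\gamma^*$, where
\[
\gamma^*=\begin{cases}
2(\alpha-1)/(\alpha+1)&\text{if $x-\mu\in\Sigma^{1/2}E$},\\
(2\alpha-1)/(\alpha+1)&\text{for almost every $x$, if $\alpha\le2$},\\
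2(\alpha^2-\alpha+1)/\{\alpha(\alpha+1)\}&\text{for almost every $x$, if $\alpha\ge2$}.
\end{cases}
\]
\end{corollary}

Below the threshold, the lower bound uses only models with conditional densities bounded by one, and whose extremile is a constant plus a multiple of the sine of a linear form. These satisfy the smoothness conditions (A1) and (A8) of \cite{BB}. Assuming further bounded derivatives of $\xi_\tau$ would therefore not restore the rate $h_n^2$.

\section{Examples}
\label{sec:examples}

For Brownian covariates, $\alpha=2$. At a Cameron--Martin curve and at a typical path we obtain, respectively,
\[
\beta=\min\Big\{1,\frac{3\gamma}2\Big\}\qquad\text{and}\qquad\beta=\min\Big\{1,\frac{3\gamma}2,\frac{3\gamma+1}4\Big\}.
\]
For bounded responses and $\tau\ge1/\sqrt2$ we have $\gamma=2b$. The rate $1/\log n$ is then attainable exactly when $b\ge1/3$ in the first case and $b\ge1/2$ in the second. If instead $b=1$, it is attainable at a typical path exactly when $r\ge1+1/p$.

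For integrated Brownian motion, $\alpha=4$, and all four regimes occur at a typical path:
\[
\beta=\begin{cases}
5\gamma/2&\text{if }\gamma\le3/5,\\
(15\gamma+3)/8&\text{if }3/5\le\gamma\le1,\\
(10\gamma-1)/4&\text{if }1\le\gamma\le13/10,\\
3&\text{if }\gamma\ge13/10.
\end{cases}
\]
In the first regime the error is the remainder $D$ in \eqref{eq:D}. In the second, this remainder is amplified by extrapolation to the rough curve $x$. In the third, the H\"older continuity of the remainder limits the amplification. In the fourth, only the curvature of $\xi_\tau$ matters.

\section{Conclusion}
\label{sec:conclusion}

We have obtained a normal limit for extremile scalar-on-function regression under general designs, and the exact cost of not knowing the conditional distribution under Gaussian designs. The two results concern different estimators, and the normal limit requires undersmoothing.

The optimal estimator relies on global smoothness. Its tuning uses $\alpha,\theta,b,p,M$ and a sufficiently small $c_*$, and we have not studied it numerically. Adaptive tuning, other eigenvalue decays and levels $\tau\uparrow1$ remain open.

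\appendix
\section{Proofs}

\subsection{Notation for proofs}

We write $J=J_\tau$. Positive constants $c,C$ may change from line to line, but depend neither on $n$ nor on the model in $\mathcal M$. Let $\mathcal G$ be the set of measurable $G:\R\to[0,1]$ with $|G(y)-1(y\ge0)|\le q(y)$. It contains every $F_u$ and every $\hat G_{l,u}$. Two of its members differ pointwise by at most $q$, and $|\psi(Y,G)|\le C(1+|Y|)$ for $G\in\mathcal G$.

In the Gaussian setting $n$ is large and $(\lambda_j,e_j)$ are the eigenpairs of $\Sigma$. With \eqref{eq:scales}, put
\begin{equation}
\label{eq:Rd}
\mathcal R(d)=d^{1-\alpha}+\eta+\frac\eta\omega\Big(\frac\omega{\sqrt d}\Big)^\theta\asymp d^{-\beta}.
\end{equation}
A factor $e^{O(d)}$ lies between $e^{-Cd}$ and $e^{Cd}$, with $C$ independent of $c_*$. A quantity is \emph{negligible} if it is $O(n^{-a})$ for some $a>0$; it remains so when multiplied by a power of $d$. We take $c_*$ so small that the finitely many expressions $e^{O(d)}n^{-a}$ appearing below are negligible.

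We use the following classical facts.
\begin{itemize}
\item Von Bahr--Esseen \cite{bahr1965}: for independent centred variables and $s\in[1,2]$, $\E|\sum_iZ_i|^s\le2\sum_i\E|Z_i|^s$.
\item Mehler: the orthonormal Hermite polynomials satisfy, for $0\le\varrho<1$,
\[
\sum_i\varrho^iH_i(a)^2=(1-\varrho^2)^{-1/2}\exp\{\varrho a^2/(1+\varrho)\}.
\]
\item Sudakov--Fernique \cite[Chapter 2]{adler2007}: of two bounded centred Gaussian processes, the one with smaller mean square increments has the smaller expected supremum.
\item Borell--TIS \cite[Chapter 2]{adler2007}: if such a process has variances at most one, its supremum exceeds its expected supremum by $a>0$ with probability at most $e^{-a^2/2}$.
\end{itemize}

\subsection{Assumptions}

\subsubsection*{Conditional distribution}
The first three conditions hold for all $u,v$ in the set under consideration.
\begin{enumerate}[label=(A\arabic*)]
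\item $\xi_\tau$ is Fr\'echet differentiable, $\|\xi'_{\tau,u}\|\le M$ and $\|\xi'_{\tau,u}-\xi'_{\tau,v}\|\le M\|u-v\|$.
\item $\sup_y|F_u(y)-F_v(y)|\le M\|u-v\|^b$.
\item $\Pr(|Y|>y\mid X=u)\le q(y)$ for $y>0$, where $q(y)=\min\{1,(M/|y|)^p\}$. For $p=\infty$ we set $q(y)=1(|y|\le M)$.
\end{enumerate}

\subsubsection*{Design and target curve}
\begin{enumerate}[label=(A\arabic*), start=4]
\item $X\sim\mathcal N(\mu,\Sigma)$, where $\Sigma$ is injective and its nonincreasing eigenvalues satisfy $\lambda_j\asymp j^{-\alpha}$, $\alpha>1$.
\item Either $x=\mu$ and $\theta=1$, or $\kappa_x(s)\asymp s^\theta$ on $(0,1]$ for some $\theta\in[1-1/\alpha,1]$, where
\[
\kappa_x(s)^2=\sum_j\frac{s^2\langle x-\mu,e_j\rangle^2}{\lambda_j+s^2}.
\]
\end{enumerate}

\subsection{Technical lemmas}

\begin{lemma}
\label{lem:D}
For distinct $a,f\in[0,1]$,
\begin{equation}
\label{eq:J}
|J(a)-J(f)|\le C|a-f|(f+|a-f|)^{\rho-2}\le C|a-f|^{\rho-1}.
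\end{equation}
For $F,F_1,G,G_1\in\mathcal G$,
\begin{align}
0\le D(F,G)&\le C\int|F-G|^\rho,\label{eq:D1}\\
|D(F_1,G)-D(F,G)|&\le C\int|F_1-F|\,(|F_1-F|+|F-G|)^{\rho-1},\label{eq:D2}\\
|D(F,G_1)-D(F,G)|&\le C\int|G_1-G|^{\rho-1}q.\label{eq:D3}
\end{align}
Finally, for fixed $s>1/p$ and all $a>0$,
\begin{equation}
\label{eq:tail}
\int\min(a,q)^s\le Ca^{s-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
If $r\ge2$, then $J$ is Lipschitz. If $r<2$, then $|a^{r-1}-f^{r-1}|\le|a-f|\max(a,f)^{r-2}$, and $2\max(a,f)\ge f+|a-f|$. This proves \eqref{eq:J}. The integrand of $D(F,G)$ is $\int_{G}^{F}\{J(a)-J(G)\}\de a$, which gives \eqref{eq:D1} and \eqref{eq:D2}. For \eqref{eq:D3} use
\[
D(F,G_1)-D(F,G)=D(G,G_1)+\int\{J(G)-J(G_1)\}(F-G).
\]
For \eqref{eq:tail}, split the integral at $|y|=Ma^{-1/p}$.
\end{proof}

\begin{lemma}
\label{lem:theta}
Under (A4), condition (A5) holds with $\theta=1$ if $x-\mu\in\Sigma^{1/2}E$, and with $\theta=1-1/\alpha$ for almost every $x$.
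\end{lemma}

\begin{proof}
In the first case, $\kappa_x(s)/s$ increases to $\|\Sigma^{-1/2}(x-\mu)\|$ as $s\downarrow0$. In the second, $\langle x-\mu,e_j\rangle=\sqrt{\lambda_j}Z_j$ with independent standard normal $Z_j$, and almost surely $\sum_{j\le i}Z_j^2\asymp i$ for $i\ge1$. The numbers $s^2\lambda_j/(\lambda_j+s^2)$ decrease to zero in $j$. Summation by parts therefore gives $\kappa_x(s)^2\asymp\sum_j\min(s^2,\lambda_j)\asymp s^{2-2/\alpha}$.
\end{proof}

\subsubsection*{Upper bound}

Fix $C_0$ independent of $c_*$. Call a deterministic window $(m,z)$ \emph{admissible} if
\[
\langle z,\Sigma z\rangle\le C_0d,\qquad\|z\|\le n^{1/3},\qquad\|\mu+\Sigma z-m\|\le n^{-1/3}.
\]
Let $Q$ be the probability measure with density $W/\E W(X)$ with respect to the law of $X$. The next three lemmas hold uniformly over admissible windows.

\begin{lemma}
\label{lem:window}
We have $Q=\mathcal N(\bar m,S)$, where $S=t\Sigma(\Sigma+t)^{-1}$, $\tr S\le Ctd$ and $\|\bar m-m\|\le n^{-1/3}$. The quantities $\E\ell(X)^s$ for $s\in[1,2]$, $\E W(X)$ and $\int\kk(u,m)^{-2}\de Q(u)$ are all $e^{O(d)}$.
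\end{lemma}

\begin{proof}
We have $\E\ell(X)^s=\exp\{s\langle z,\mu-m\rangle+s^2\langle z,\Sigma z\rangle/2\}$ and $|\langle z,\mu-m\rangle|\le C_0d+1$. Put $v=\mu+\Sigma z-m$. Tilting by $\ell$ turns the law of $X$ into $\mathcal N(m+v,\Sigma)$. Multiplying by $\kk(\cdot,m)^2$ and completing the square in each coordinate gives $Q$, with $\bar m=m+t(\Sigma+t)^{-1}v$, and
\[
-2\log\frac{\E W(X)}{\E\ell(X)}=\sum_j\log(1+\lambda_j/t)+\langle v,(\Sigma+t)^{-1}v\rangle .
\]
The last term tends to zero, and
\[
t^{-1}\tr S\le\sum_j\log(1+\lambda_j/t)\le\int_0^\infty\log\{1+C(d/a)^\alpha\}\de a=C'd .
\]
Finally, $\int\kk(u,m)^{-2}\de Q=\E\ell(X)/\E W(X)$.
\end{proof}

A window has radius of order $\sqrt{td}$. The next lemma resolves a H\"older function inside it at the much finer scale $\delta=\sqrt{t/d}$.

\begin{lemma}
\label{lem:approx}
Let $f:E\to[0,1]$ satisfy $|f(u)-f(v)|\le M\|u-v\|^b$. There is a polynomial $P$ in finitely many coordinates such that
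\[
\|P-f\|_{L^2(Q)}\le2M\delta^b,\qquad\|\kk(\cdot,m)P\|_\HH^2\le e^{O(d)}.
\]
\end{lemma}

\begin{proof}
The function $\tilde f(u)=\inf_v\{f(v)+M\delta^{b-1}\|u-v\|\}$ takes values in $[0,1]$, is $M\delta^{b-1}$-Lipschitz, and satisfies $0\le f-\tilde f\le M\delta^b$. Let $s_j\le t$ be the eigenvalues of $S$. Expand $\tilde f=\sum_\nu c_\nu H_\nu$ in the orthonormal basis
\[
H_\nu(u)=\prod_jH_{\nu_j}\big(\langle u-\bar m,e_j\rangle/\sqrt{s_j}\big)
\]
of $L^2(Q)$, where $\nu$ ranges over finitely supported multi-indices. Then $\sum_\nu c_\nu^2\le1$ and, as in \cite{adcock2024},
\[
\sum_\nu c_\nu^2\sum_j\nu_j/s_j\le M^2\delta^{2b-2}.
\]
Indeed, the conditional expectation of $\tilde f$ given finitely many coordinates has the same Lipschitz bound. By Gaussian integration by parts, its $j$th partial derivative has Hermite coefficients $c_\nu\sqrt{\nu_j/s_j}$. Apply Bessel's inequality, sum over $j$, and let the number of coordinates grow.

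The set $\mathcal I=\{\nu:\sum_j\nu_j/s_j\le\delta^{-2}\}$ is finite, and $P=\sum_{\nu\in\mathcal I}c_\nu H_\nu$ satisfies $\|P-\tilde f\|_{L^2(Q)}\le M\delta^b$. This proves the first claim.

For the second, define a norm $\|\cdot\|_*$ on polynomials by declaring the monomials $\prod_j\langle u-m,e_j\rangle^{\nu_j}$ orthogonal, with squared norms $\prod_j\nu_j!(2t)^{\nu_j}$. Expanding the last factor of
\[
\kk(u,v)=\kk(u,m)\,\kk(v,m)\exp\{\langle u-m,v-m\rangle/(2t)\},
\]
as in \cite{steinwart2006}, gives a feature map for $\kk$ and shows that $\|\kk(\cdot,m)P\|_\HH\le\|P\|_*$.

Put $a_j=\langle m-\bar m,e_j\rangle/\sqrt{s_j}$ and $B_j=2t/s_j\ge2$. Taylor's formula at $a_j$ and the relation $H_i'=\sqrt i\,H_{i-1}$ yield
\[
\|H_\nu\|_*^2=\prod_jU_j(\nu_j),\qquad U_j(i)=\sum_{i'=0}^i\binom i{i'}B_j^{i'}H_{i-i'}(a_j)^2 .
\]
Let $\varrho_j=e^{-2B_j}$, so that $\varrho_j\le1/(8B_j^2)$. Bounding the binomial coefficient by $2^i$ and using Mehler's formula,
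\[
\sum_{i\ge0}\varrho_j^iU_j(i)\le(1-2\varrho_jB_j)^{-1}(1-4\varrho_j^2)^{-1/2}e^{2\varrho_ja_j^2}\le\exp\{(1+a_j^2)/B_j\}.
\]
For $\nu\in\mathcal I$ we have $\prod_j\varrho_j^{\nu_j}\ge e^{-4t/\delta^2}=e^{-4d}$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:window},
\[
\|P\|_*^2\le\sum_{\nu\in\mathcal I}\|H_\nu\|_*^2\le\exp\Big\{4d+\frac{\tr S+\|m-\bar m\|^2}{2t}\Big\}=e^{O(d)}.\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:pilot}
Uniformly in $y\in\R$,
\begin{equation}
\label{eq:pilot}
\E\int\{\hat G_u(y)-F_u(y)\}^2\de Q(u)\le C\min\{\delta^b,q(y)\}^2 .
\end{equation}
Moreover, $\E\int\{\hat G_{u+a}(y)-\hat G_u(y)\}^2\de Q(u)$ is negligible, uniformly in $y$ and in $\|a\|\le2n^{-1/3}$.
\end{lemma}

\begin{proof}
Fix $y$, and write $f(u)=F_u(y)$ and $\hat g=\hat g_y$. Following \cite{smale2007}, we compare $\hat g$ with the minimizer $\bar g$ of the expectation of the criterion in \eqref{eq:ridge}. Comparison with $g=0$ shows that $\|\bar g\|_\HH^2$ and $\E\|\hat g\|_\HH^2$ are at most $n^{1/4}\E\ell(X)$. The two first-order conditions give
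\[
(\hat C+n^{-1/4})(\hat g-\bar g)=\frac1{n_1}\sum_{i\in I_2}(\Xi_i-\E\Xi_i),
\]
where $\hat C=n_1^{-1}\sum_{i\in I_2}\ell(X_i)\,\kk(X_i,\cdot)\otimes\kk(X_i,\cdot)$ is positive semidefinite and
\[
\Xi_i=\ell(X_i)\{\kk(X_i,m)1(Y_i\le y)-\bar g(X_i)\}\,\kk(X_i,\cdot).
\]
Since $\|g\|_\infty\le\|g\|_\HH$, it follows that
\[
\E\|\hat g-\bar g\|_\infty^2\le n^{1/2}n_1^{-1}(1+\|\bar g\|_\HH)^2\,\E\ell(X)^2\le e^{O(d)}n^{-1/4}.
\]
Up to an additive constant, the expected criterion equals
\[
\E W(X)\,\|g/\kk(\cdot,m)-f\|_{L^2(Q)}^2+n^{-1/4}\|g\|_\HH^2 .
\]
Comparing $\bar g$ with the function $\kk(\cdot,m)P$ of Lemma~\ref{lem:approx} yields
\[
\|\bar g/\kk(\cdot,m)-f\|_{L^2(Q)}^2\le4M^2\delta^{2b}+e^{O(d)}n^{-1/4}.
\]
By Lemma~\ref{lem:window}, these bounds imply $\E\|\hat g/\kk(\cdot,m)-f\|_{L^2(Q)}^2\le C\delta^{2b}$. The truncation interval contains $f(u)$ and has length $q(y)$, so \eqref{eq:pilot} follows.

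For the second claim, let $[\cdot]$ denote truncation to $[0,1]$. For real $g_1,g_2$ and positive $k_1,k_2$,
\[
\big|[g_1/k_1]-[g_2/k_2]\big|\le(|g_1-g_2|+|k_1-k_2|)/k_1,
\]
as one sees by passing through $[g_2/k_1]$. Also $\|\kk(u+a,\cdot)-\kk(u,\cdot)\|_\HH\le\|a\|/\sqrt{2t}$. Hence
\[
|\hat G_{u+a}(y)-\hat G_u(y)|\le\frac{(1+\|\hat g\|_\HH)\|a\|}{\sqrt{2t}\,\kk(u,m)},
\]
and the expected squared $L^2(Q)$ norm of the right side is at most $e^{O(d)}n^{1/4-2/3}$.
\end{proof}

\subsubsection*{Lower bound}

For the lower bound we use \eqref{eq:scales} and \eqref{eq:Rd} with $d=\lceil33\log n\rceil$. Define
\[
\mathcal V(u)=\big(\langle u-\mu,e_j\rangle/\sqrt{\lambda_j}\big)_{j\le d}.
\]
This map is $\lambda_d^{-1/2}$-Lipschitz, and $\mathcal V(X)$ is standard normal in $\R^d$. Chernoff's bound gives
\begin{equation}
\label{eq:chi}
\Pr(\chi_d^2\le d/2)\le(\sqrt e/2)^{d/2}\le e^{-d/11}\le n^{-3}.
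\end{equation}

\begin{lemma}
\label{lem:field}
There is a random $C/\delta$-Lipschitz function $\zeta:E\to[-1,1]$, independent of $\bX$, such that the total variation distance between the laws of
\[
(\bX,\zeta(X_1),\dots,\zeta(X_n))\qquad\text{and}\qquad(\bX,U_1,\dots,U_n)
\]
tends to zero. Here the $U_i$ are uniform on $[-1,1]$ and independent of each other and of $\bX$.
\end{lemma}

\begin{proof}
Let $\Gamma_i\in(\R^d)^{\otimes i}$, $i\ge0$, be independent tensors with independent standard normal entries, and put $\|\Gamma_i\|=\sup_{|v|=1}|\langle\Gamma_i,v^{\otimes i}\rangle|$. Unit vectors satisfy
\[
|v^{\otimes i}-v'^{\otimes i}|^2=2-2\langle v,v'\rangle^i\le i|v-v'|^2 .
\]
The Sudakov--Fernique inequality and symmetry thus give $\E\|\Gamma_i\|\le1+2\sqrt{id}$. Consequently
\[
Z(v)=e^{-|v|^2/2}\sum_{i\ge0}\langle\Gamma_i,v^{\otimes i}\rangle/\sqrt{i!}
\]
is a continuous stationary Gaussian field on $\R^d$, with covariance $e^{-|v-v'|^2/2}$, and
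\[
\E\sup_{0<|v|\le1}\frac{|Z(v)-Z(0)|}{|v|}\le\sum_{i\ge0}\frac{\E\|\Gamma_i\|}{\sqrt{i!}}\le C\sqrt d .
\]
Each variable $\pm\{Z(v)-Z(0)\}/|v|$ has variance at most one. By Borell--TIS, the supremum is at most $C_1\sqrt d$ with probability at least $1-e^{-d}$, for an absolute constant $C_1\ge1$.

With $\Phi$ the standard normal CDF, define
\[
\tilde Z(v)=\inf_{v'}\{\Phi(Z(v'))+C_1\sqrt d\,|v-v'|\},\qquad\zeta(u)=2\tilde Z(\mathcal V(u))-1 .
\]
Then $\zeta$ takes values in $[-1,1]$ and has Lipschitz constant at most $2C_1\sqrt{d/\lambda_d}\le C/\delta$. Points with $|v-v'|>1$ cannot lower the infimum. By stationarity, $\tilde Z(v)=\Phi(Z(v))$ with probability at least $1-e^{-d}$ for each $v$. So this equality holds at all the points $\mathcal V(X_i)$ with probability tending to one.

By \eqref{eq:chi}, with probability at least $1-1/n$ we have $|\mathcal V(X_i)-\mathcal V(X_j)|^2\ge d$ for all $i\ne j$. Given such an $\bX$, the vector $(Z(\mathcal V(X_i)))_{i\le n}$ is $\mathcal N(0,I+B)$, where $B$ has zero diagonal and Frobenius norm at most $ne^{-d/2}$. Its Kullback--Leibler divergence from $\mathcal N(0,I)$ is $-\frac12\log\det(I+B)\le n^2e^{-d}$. Pinsker's inequality completes the proof.
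\end{proof}

\begin{lemma}
\label{lem:family}
For $0<\epsilon\le1/4$ there are CDFs $G_a$, $|a|\le1$, with the following properties, where the constants do not depend on $\epsilon$.
\begin{enumerate}
\item $G_a$ has density at most one, is supported on $[-4\epsilon^{-1/p},4\epsilon^{-1/p}]$, and has mass at most $\epsilon$ outside $[-1,1]$.
\item $T(G_a)=T(G_0)$ and $\|G_a-G_{a'}\|_\infty\le C\epsilon|a-a'|$.
\item Let $\bar G_s=\frac12\int_{-1}^1G_{sa}\de a$ and $\Delta(s)=T(\bar G_s)-T(G_0)$. Then $\Delta(0)=0$, and $\Delta'(s)\asymp s\,\epsilon^{\rho-1/p}$ on $(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y_0=\epsilon^{-1/p}\ge1$. Let $G_0$ be the mixture of the uniform laws on $[-1,1]$ and $[-4y_0,4y_0]$, with weights $1-\epsilon$ and $\epsilon$. If $r<2$, take $I=[-3y_0,-2y_0]$ and $\varphi=\epsilon$. If $r\ge2$, take $I=[2y_0,3y_0]$ and $\varphi=1$. On $I$, the function $H=G_0^r$ satisfies $H\asymp\varphi^r$ and $H'\asymp\epsilon\varphi^{r-1}/y_0$. For small $c_0$, the continuous function
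\[
g(y)=c_0\,\epsilon\varphi^{r-1}\sin(2\pi y/y_0)\,1(y\in I)
\]
therefore satisfies $|g|\le H/2$ and $|g'|\le H'/2$. Hence $G_a=(H+ag)^{1/r}$ is a CDF. It equals $G_0$ outside $I$ and has density at most $3G_0'\le1$ on $I$, which proves the first claim. The second follows from \eqref{eq:T}, $\int g=0$ and $|\partial_aG_a|\le C|g|H^{1/r-1}\le C\epsilon$.

For the third, let $\mathsf m(v)=\frac12\int_{-1}^1(1+av)^{1/r}\de a$. This function is even, with $\mathsf m\asymp1$ and $-\mathsf m''\asymp1$ on $[-1/2,1/2]$. Thus $-v(\mathsf m^r)'(v)\asymp v^2$ there. Since $\Delta(s)=\int_IH\{1-\mathsf m^r(sg/H)\}$,
\[
\Delta'(s)\asymp s\int_Ig^2/H\asymp s\,\epsilon^2\varphi^{r-2}y_0=s\,\epsilon^{\rho-1/p}.\qedhere
\]
\end{proof}

\subsection{Proofs of main theorems}

\begin{proof}[Proof of Theorem~\ref{th:bias}]
All expectations are conditional on $\bX$. Put $\Psi_y(a)=a^2\{F_x(y)+a\}^{\rho-2}$, with $\Psi_y(0)=0$. The ratio $\Psi_y(a)/a$ is nondecreasing, $\Psi_y(2a)\le4\Psi_y(a)$, and $\Psi_y(a)\le a^\rho$. Therefore
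\begin{equation}
\label{eq:Psi}
\frac{\Psi_y(a)}a\,a'\le\Psi_y(a)+\Psi_y(a'),\qquad\Psi_y(a+a')\le4\Psi_y(a)+4a'^\rho .
\end{equation}
Since $\Omega_h\le\min(Mh^b,q)$, the bound $\varpi(h)\le Ch^\gamma$ follows from \eqref{eq:tail}.

By \eqref{eq:D}, $\psi(Y_i,F_x)=\xi_\tau(X_i)+D(F_{X_i},F_x)+\varepsilon_i$. By \eqref{eq:J}, $0\le D(F_{X_i},F_x)\le C\varpi(h)$ whenever $w_i\ne0$. Taylor's formula and \eqref{eq:w} then give the stated expansion for $\sum_iw_i\psi(Y_i,F_x)$, with an $\bX$-measurable remainder bounded by $C\Lambda\{h^2+\varpi(h)\}$.

It remains to bound $R_1=\tilde\alpha_\tau-\sum_iw_i\psi(Y_i,F_x)$. With $\tilde F(y)=\sum_iw_i1(Y_i\le y)$, direct calculation gives
\[
R_1=-D(\hat F,F_x)-\int\{J(\hat F)-J(F_x)\}(\tilde F-\hat F).
\]
By \eqref{eq:J}, the first part of \eqref{eq:Psi} and $\Lambda\ge1$,
\[
|R_1|\le C\Lambda\int\big\{\Psi_y(|\hat F-F_x|)+\Psi_y(|\tilde F-F_x|/\Lambda)\big\}\de y .
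\]
Each of the two arguments of $\Psi_y$ is at most $\Omega_h(y)+|U(y)|$, for a sum of the form
\[
U(y)=\sum_ia_i\{1(Y_i\le y)-F_{X_i}(y)\},\qquad\sum_ia_i^2=1/k,
\]
taken over the $k$ curves in the ball. The centred indicators have second and fourth moments at most $q(y)$. Hence $\E U(y)^2\le q(y)/k$ and $\E U(y)^4\le4q(y)/k^2$, and H\"older's inequality gives $\E|U(y)|^{2\rho}\le4q(y)k^{-\rho}$. As $p>2$, the function $\sqrt q$ is integrable. The second part of \eqref{eq:Psi} and Minkowski's inequality now yield
\begin{equation}
\label{eq:R1}
(\E R_1^2)^{1/2}\le C\Lambda\{\varpi(h)+k^{-\rho/2}\}.
\end{equation}
The bias bound follows from $\E\varepsilon_i=0$ and \eqref{eq:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
Since $|\varepsilon_i|\le C(1+|Y_i|)$, the $\varepsilon_i$ in the ball have uniformly bounded conditional moments of some order larger than two. Together with \eqref{eq:R1} and $|\bw|^2=\Lambda^2/k$, this gives the variance bound.

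Passing to subsequences, we may assume that the two convergence conditions hold almost surely, and argue given the covariates. These conditions force $k\to\infty$ and $h\to0$. We have
\[
\Var(\varepsilon_i\mid\bX)=\iint J(F_x(y))J(F_x(y'))\{F_{X_i}(y\wedge y')-F_{X_i}(y)F_{X_i}(y')\}\de y\de y' .
\]
The integrand is dominated by $r^2\sqrt{q(y)q(y')}$. By (A2), this variance tends to $V_\tau(F_x)$ uniformly over the curves in the ball. Lyapunov's theorem gives $|\bw|^{-1}\sum_iw_i\varepsilon_i\to\mathcal N(0,V_\tau(F_x))$. After division by $|\bw|=\Lambda/\sqrt k$, the other terms of Theorem~\ref{th:bias} tend to zero, by assumption and because $\rho>1$.

Finally, $\hat F(y)\to F_x(y)$ in probability for every $y$. The integrand of $V_\tau(\hat F)$ is bounded, so it converges in mean at every $(y,y')$. Its mean absolute value is at most $r^2\sqrt{q(y)q(y')}$, by the Cauchy--Schwarz inequality. Dominated convergence gives the consistency of $V_\tau(\hat F)$, and Slutsky's lemma concludes.
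\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:minimax}]
By \eqref{eq:Rd}, it suffices to bound the risk by $C\mathcal R(d)$.
\begin{enumerate}[wide]
\item \emph{The windows.} Put $x_l=\mu+\Sigma(\Sigma+\sigma_l^2)^{-1}(x-\mu)$ and $v_l=x_l-x_{l-1}$, so that $m_0=x_0$ and $m_l=x_0+\epsilon_lv_l$. Computing in the eigenbasis,
\begin{equation}
\label{eq:xl}
\|x-x_l\|^2+\sigma_l^2\|\Sigma^{-1/2}(x_l-\mu)\|^2=\kappa_x(\sigma_l)^2\le C\sigma_l^{2\theta}.
\end{equation}
Hence $\|v_l\|\le C\sigma_l^\theta$ and $\|\Sigma^{-1/2}v_l\|\le C\sigma_l^{\theta-1}$. The choice of $\sigma_0$ and the bound $\theta\ge1-1/\alpha$ give
\begin{equation}
\label{eq:sigma}
\epsilon_l\sigma_l^{\theta-1}=\sigma_0^{\theta-1}\le\sqrt d,\qquad\sigma_0^{2\theta}\le d^{1-\alpha}.
\end{equation}
It follows that $\langle z_l,\Sigma z_l\rangle=\|\Sigma^{-1/2}(m_l-\mu)\|^2\le Cd$, with $C$ independent of $c_*$. Since $\sigma_l\ge d^{-\alpha}/2$ for $l\le N$, the numbers $N$, $1/\sigma_l$, $1/\epsilon_l$ and $\|z_l\|$ are bounded by powers of $d$.

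By Chebyshev's inequality, $\|\hat\mu-\mu\|+\|\hat\Sigma-\Sigma\|\le n^{-2/5}$ outside an event of negligible probability. We may discard that event because the loss is bounded. The resolvent identity applied to \eqref{eq:z} then gives
\[
\max_{l\le N}\big(\|\hat z_l-z_l\|+\|\hat m_l-m_l\|\big)=o(n^{-1/3}).
\]
We condition on $I_1$ from now on. All the windows $(\hat m_l,\hat z_l)$ are admissible, and their laws $Q_l=\mathcal N(\bar m_l,S)$ satisfy $\|\bar m_l-\hat m_l\|\le n^{-1/3}$ and $\|\bar m_l-m_l\|\le2n^{-1/3}$.

\item \emph{The sampling error.} Let
\[
A_l=\int\xi_\tau\de Q_l+D_l,\qquad D_l=\int D(F_u,\hat G_{l,u})\de Q_l(u).
\]
These are bounded. Given $I_2$, the variables $W_l(X_i)\{\psi(Y_i,\hat G_{l,X_i})-A_l\}$, $i\in I_3$, are independent, and centred by \eqref{eq:D}. Fix $1<s<\min(p,2)$. By (A3) and Lemma~\ref{lem:window}, their $s$th absolute moments are at most $e^{O(d)}$. By the von Bahr--Esseen inequality, their average has mean absolute value at most $e^{O(d)}n^{1/s-1}$.

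By Chebyshev's inequality, the denominator of $\hat A_l$ is smaller than $n_1\E W_l(X)/2$ with probability at most $e^{O(d)}/n$. We discard these events too. Replacing each $\hat A_l$ by $A_l$ in \eqref{eq:final} therefore changes the risk by a negligible amount. The final truncation cannot increase the error.

\item \emph{The contribution of $\xi_\tau$.} Let $\bar\xi(u)=\E\xi_\tau(u+U)$ with $U\sim\mathcal N(0,S)$. Then $\int\xi_\tau\de Q_l=\bar\xi(m_l)+O(n^{-1/3})$. The function $\bar\xi$ inherits (A1), and $|\bar\xi-\xi_\tau|\le M\tr S/2$ because $U$ is centred. Expand $\bar\xi(m_l)$ and $\bar\xi(x)$ around $x_0$, and use $\sum_lv_l=x_N-x_0$ and $\epsilon_l\le1$. This gives
\begin{align*}
\Big|\bar\xi(m_0)+\sum_{l=1}^N\frac{\bar\xi(m_l)-\bar\xi(m_0)}{\epsilon_l}-\xi_\tau(x)\Big|
&\le M\Big\{\tr S+\|x-x_0\|^2+\sum_l\|v_l\|^2+\|x-x_N\|\Big\}\\
&\le C(d^{1-\alpha}+\sigma_*^\theta),
\end{align*}
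by \eqref{eq:xl} and \eqref{eq:sigma}. We have $\sigma_*^\theta\le\mathcal R(d)$, since $\alpha\theta\ge\alpha-1$, and since $\omega=\eta$ when $\gamma\le1$.

\item \emph{Window $0$ and the coarse windows.} For these, \eqref{eq:D1}, Jensen's inequality, \eqref{eq:pilot} and \eqref{eq:tail} give
\[
\E D_l\le C\int\min(\delta^b,q)^\rho\le C\eta .
\]
If $N=0$ the proof is complete. Otherwise $\sigma_0>d^{-\alpha}$, so $\theta<1$ and $\epsilon_l=\sqrt d\,\sigma_l^{1-\theta}$. Every coarse $l$ satisfies $\sigma_{l-1}\ge\omega/\sqrt d$. This holds by definition if $\gamma>1$, and because $\sigma_{l-1}>\sigma_*$ if $\gamma\le1$. Summing a geometric series,
\[
\sum_{l\text{ coarse}}\frac{\E|D_l-D_0|}{\epsilon_l}\le\frac{C\eta}{\sqrt d}\Big(\frac\omega{\sqrt d}\Big)^{\theta-1}\le C\mathcal R(d).
\]

\item \emph{The fine windows.} If one exists, then $\sigma_*<\delta/\sqrt d$, which forces $\gamma>1$ and $\alpha>2$. Consequently
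\begin{equation}
\label{eq:fine}
\omega=\delta,\qquad\rho-1>1/p,\qquad b>1/2>1-\theta .
\end{equation}
Put $a=\bar m_l-\bar m_0$ and $a'=a-(\hat m_l-\hat m_0)$. By Step 1, $\|a\|\le C\sqrt d\,\sigma_l\le C\delta$ and $\|a'\|\le2n^{-1/3}$. As $Q_l$ is the translate of $Q_0$ by $a$,
\[
D_l=\int D(F_{u+a},\hat G_{0,u+a'})\de Q_0(u).
\]
By \eqref{eq:D3}, Jensen's inequality and the second part of Lemma~\ref{lem:pilot}, removing $a'$ has a negligible effect in mean. Next, $|F_{u+a}-F_u|\le\min(M\|a\|^b,q)$. Thus \eqref{eq:D2}, \eqref{eq:pilot} and \eqref{eq:tail} yield, up to a negligible term,
\[
\E|D_l-D_0|\le C\|a\|^b\int\min(\delta^b,q)^{\rho-1}\le C\eta\,(\sqrt d\,\sigma_l/\delta)^b .
\]
By \eqref{eq:fine} the exponent $b+\theta-1$ is positive. Hence
\[
\sum_{l\text{ fine}}\frac{\eta\,(\sqrt d\,\sigma_l/\delta)^b}{\sqrt d\,\sigma_l^{1-\theta}}\le\frac{C\eta}{\sqrt d}\Big(\frac\delta{\sqrt d}\Big)^{\theta-1}\le C\mathcal R(d).
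\]
\end{enumerate}
Adding the bounds of Steps 2--5 proves the claim.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{th:minimax}]
We use the following reduction. Suppose that one model in $\mathcal M$ has $\xi_\tau(x)=a_0$, that a random model in $\mathcal M$ always has $\xi_\tau(x)=a_1$, and that the two resulting laws of the sample are at total variation distance $o(1)$. For any estimator, the two probabilities of an error at least $|a_0-a_1|/2$ then sum to at least $1-o(1)$. So that error has probability at least $1/3$ under some model. It suffices to produce the gaps $cd^{1-\alpha}$ and $c\{\eta+(\eta/\omega)(\omega/\sqrt d)^\theta\}$.
\begin{enumerate}[wide]
\item \emph{The first gap.} Let $h^2=d\lambda_d/2\asymp d^{1-\alpha}$. A noncentral chi-squared variable is stochastically larger than a central one, so \eqref{eq:chi} gives
\[
\pi_x(h)\le\Pr(|\mathcal V(X)-\mathcal V(x)|^2\le d/2)\le n^{-3}.
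\]
With $U$ uniform on $[-1,1]$ and independent of $X$, compare
\[
Y=U\qquad\text{and}\qquad Y=U+\frac{(h^2-\|X-x\|^2)_+^2}{12h^2}.
\]
The added function, its gradient and the Lipschitz constant of its gradient are all bounded by one, so both models belong to $\mathcal M$. The samples coincide with probability at least $1-n^{-2}$, and the gap is $h^2/12$.

\item \emph{A direction that the sample hardly explores.} Put $s_0=\omega/\sqrt d$ and
\[
\vartheta=s_0^2(\Sigma+s_0^2)^{-1}(x-\mu)/\kappa_x(s_0),
\]
with $\vartheta=0$ if $x=\mu$. In the eigenbasis one checks that
\[
\|\vartheta\|^2+s_0^{-2}\langle\vartheta,\Sigma\vartheta\rangle\le1,\qquad\langle\vartheta,x-\mu\rangle=\kappa_x(s_0).
\]
The event $\mathcal B=\{\max_i|\langle\vartheta,X_i-\mu\rangle|\le\omega\}$ therefore has probability at least $1-2ne^{-d/2}\to1$.

\item \emph{The models for the second gap.} Apply Lemma~\ref{lem:family} with $\epsilon=c_1\delta^b$, where $c_1$ is fixed below. Then $\Delta'\ge c_2\eta$ on $[1/2,1]$, for some $c_2>0$ depending on $c_1$. Let $c_3=\min(1,c_2/4)$ and
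\[
f(u)=c_3\frac\eta\omega\sin\langle\vartheta,u-\mu\rangle,
\]
and let $\bar f$ be $f$ truncated to $[-c_3\eta,c_3\eta]$. The equation $\Delta(s(u))=\Delta(3/4)+\bar f(u)$ defines a function $s:E\to[1/2,1]$ with Lipschitz constant at most $1/\omega\le1/\delta$. With $\zeta$ from Lemma~\ref{lem:field}, set
\[
F^0_u(y)=\bar G_{s(u)}\big(y-f(u)+\bar f(u)\big),\qquad F^\zeta_u=G_{s(u)\zeta(u)} .
\]
Their extremiles are $T(G_0)+\Delta(3/4)+f(u)$ and $T(G_0)$, respectively. Both satisfy (A1).

By Lemmas~\ref{lem:field} and~\ref{lem:family}, the increments of $u\mapsto\bar G_{s(u)}$ and $u\mapsto F_u^\zeta$ in supremum norm are at most
\[
C\epsilon\min(1,\|u-v\|/\delta)\le Cc_1\|u-v\|^b,
\]
with $C$ independent of $c_1$. Fix $c_1=1/C$. The shift $f-\bar f$ is $1$-Lipschitz and bounded by one. As the densities are at most one, it adds at most $2\|u-v\|^b$, so (A2) holds. In all these models $|Y|\le5\epsilon^{-1/p}$ and $\Pr(|Y|>2\mid X=u)\le\epsilon$, so (A3) holds because $M\ge5$.

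Since $\kappa_x(s_0)\to0$, the gap at $x$ is
\[
\Delta(3/4)+f(x)\ge c\Big\{\eta+\frac\eta\omega\kappa_x(s_0)\Big\}\ge c'\Big\{\eta+\frac\eta\omega\Big(\frac\omega{\sqrt d}\Big)^\theta\Big\}.
\]
The last step uses (A5). If $x=\mu$, it holds because the final term is then $\eta/\sqrt d$.

\item \emph{The samples cannot be told apart.} Under the random model, the sample is obtained by applying a fixed Markov kernel to $(\bX,\zeta(X_1),\dots,\zeta(X_n))$. By Lemma~\ref{lem:field}, replacing the $\zeta(X_i)$ by independent uniform variables changes its law by $o(1)$ in total variation. After this replacement, the $Y_i$ are independent given $\bX$, with CDFs $\bar G_{s(X_i)}$. On $\mathcal B$ we have $f(X_i)=\bar f(X_i)$ for all $i$, so this is exactly their conditional law under $F^0$.
\end{enumerate}
The two gaps and \eqref{eq:Rd} prove both lower bounds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
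The second entry in \eqref{eq:beta} is continuous and strictly increasing in $\gamma$. For $\theta=1$ it equals $\gamma(\alpha+1)/2$. For $\theta=1-1/\alpha$ it equals
\[
\frac{\gamma(\alpha+1)}2,\qquad\frac{(\alpha-1)\{\gamma(\alpha+1)+1\}}{2\alpha},\qquad\frac{\gamma(\alpha+1)}2-\frac1\alpha
\]
on the three intervals separated by $\gamma=(\alpha-1)/(\alpha+1)$ and $\gamma=1$. Setting it equal to $\alpha-1$ gives $\gamma^*$, and Lemma~\ref{lem:theta} identifies the curves concerned.
\end{proof}

\end{document}
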